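# Competitive spreads drive supercritical Hawkes order flow to criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawkes-based derivations of rough volatility require a branching ratio tuned close to one. We obtain this near instability from competition between market makers. Buy and sell orders follow nonlinear Hawkes processes with a completely monotone kernel and no cross excitation, slowed down by the spreads. Each order has a small permanent impact $\varepsilon$, and risk neutral market makers break even on every trade. Under a concavity condition on demand we prove that the equilibrium exists and is unique. For exponential demand, the condition says that the branching ratio at zero spread stays below $e$.

Suppose that at zero spread the flow is supercritical at high activity. Then over long horizons the equilibrium branching ratio, measured by the variance to mean ratio, is $1-\varepsilon/z_c+o(\varepsilon)$ for an explicit spread $z_c$. If the kernel has finite mean, the rescaled price converges to a Heston type model. If it has tail index $\alpha\in(1/2,1)$, and the exogenous order rate $\mu$ vanishes with $\varepsilon\mu^{-\alpha/(1-\alpha)}$ convergent (possibly to zero), the limit is of rough Heston type. The strength of the excitation needs no tuning.

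**Keywords:** Hawkes processes, market making, competitive equilibrium, self-organized criticality, rough volatility.

## 1 Introduction

On electronic markets, trades trigger further trades. The standard model of this feedback is the Hawkes process. Its strength is measured by the branching ratio, the mean number of events directly caused by one event. Below one the process is stable, and above one it grows exponentially. Estimates that allow for power-law kernels are close to one [2, 9], and on E-mini futures they remained so from 1998 to 2011 [9]. See [6] for a discussion of estimation biases.

A large theory rests on this observation. Nearly unstable Hawkes processes lead to the Heston model [16]. With power-law kernels they lead to long memory and power-law impact [15], and to rough volatility [4, 11, 17, 19, 21]. These results need the branching ratio to approach one at a prescribed speed.

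Jusselin and Rosenbaum [19] show that near instability is necessary for a macroscopic transient impact, without modelling the force that produces it. Ramachandran [22] derives the power-law kernel from the behaviour of market makers, and takes near instability as the asymptotic regime. Hardiman, Bercot and Bouchaud [9] pointed out that a mechanism was missing. Bouchaud [3, Section 5.2] argues that competition between liquidity providers makes markets critical, see also [7]. Our goal is to prove a theorem of this kind in an equilibrium model.

We start from the market making model of Jusselin [18]. There a function of the spread multiplies a Hawkes intensity that is fed by executed orders. Whoever sets the spread therefore sets the branching ratio. In [18] a single market maker optimizes around an exogenous price. We keep that order flow, but the price responds to the orders and market makers compete.

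Let $N^a$ and $N^b$ count the buy and sell market orders on $[0,T]$. The ask and bid prices are $P_{t-}+\delta^a_t$ and $P_{t-}-\delta^b_t$. For $j=a,b$ the intensity of $N^j$ is
$$\lambda^j_t=D(\delta^j_t)\,\Phi\Big(\int_{[0,t)}K(t-s)\,dN^j_s\Big).\tag{1}$$
The kernel $K$ is completely monotone with integral one. The function $\Phi$ is increasing, with limiting slope $m$ at infinity. The demand curve $D$ is decreasing, and in [18] it is $D(z)=e^{-\kappa z}$.

Absence of price manipulation requires permanent impact to be linear [12]. As in [15, 19], the price is thus the forecast of the final order imbalance:
$$P_t=\varepsilon\,\mathbb E\big[N^a_T-N^b_T\mid\mathcal F_t\big].\tag{2}$$
Competition is modelled as in Glosten and Milgrom [8]: each quote equals the price that prevails once it is hit.

The mechanism is easy to see when $\Phi(x)=\mu+mx$ and the spread is a constant $z$. If the branching ratio $n$ is below one, an order moves the price by $\varepsilon/(1-n)$, see [15]. Spread and impact must agree [20, 24], so
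$$n=mD(z),\qquad z=\frac{\varepsilon}{1-n}.\tag{3}$$
When $m>1$, the first equation keeps $z$ away from zero. The second then forces $1-n$ to be of order $\varepsilon$.

For nonlinear $\Phi$ there is no such computation, since the impact of an order depends on the whole history. Moreover a constant spread can correct only one number, whereas the scaling limits are sensitive to lower order terms of $\Phi$. We show that the equilibrium spread absorbs the whole nonlinearity. Our results hold under Assumption 2.1, which for exponential demand requires $\sup\Phi'<e$.

1. There is a unique equilibrium among all nonnegative predictable spreads (Theorem 2.1).
2. If $m>1$, let $z_c$ solve $mD(z_c)=1$. As $T\to\infty$ and then $\varepsilon\to0$, the spread paid by a typical order tends to $z_c$ and the measured branching ratio is $1-\varepsilon/z_c+o(\varepsilon)$. For convex $\Phi$ the threshold $m=1$ is sharp (Theorem 3.1).
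3. If $m>1$, the equilibrium has the scaling limits of tuned linear Hawkes processes. We obtain a Heston type model for kernels with finite mean. For tail index $\alpha\in(1/2,1)$, vanishing exogenous rate and small enough $\varepsilon$, we obtain a rough Heston type model. For $\alpha\le1/2$ we prove convergence when $\Phi$ is affine, and tightness with a partial description of the limits otherwise (Theorem 3.2).

The proofs study an infinite dimensional equation on the state space of [18]. We linearize it by a change of intensity, a classical device for backward equations [5]. Two further ingredients are needed. A coupling of two histories shows that the spread stays bounded below as $\varepsilon\to0$. The concavity of the spread revenue then makes the linearized dynamics uniformly stable, although the actual order flow becomes critical.

In Section 2 we solve the equilibrium problem. Section 3 contains the results on criticality and scaling limits. Section 4 works out the linear case. The proofs are gathered in Section 5.

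## 2 Solving the equilibrium problem

### 2.1 Assumptions and definition of an equilibrium

The following is in force throughout.

**Assumption 2.1.**

- (i) $K$ is completely monotone on $\mathbb R_+$, with $K(0)<\infty$ and $\int_0^\infty K=1$. We set $K=0$ on $(-\infty,0)$ and $\bar K(t)=\int_t^\infty K$.
- (ii) $\Phi=\mu+\varphi$, where $\mu>0$, $\varphi\in C^1(\mathbb R_+)$, $\varphi(0)=0$ and $\varphi'>0$. The derivative $\varphi'$ has a finite limit $m$ at infinity. We set $L=\sup\varphi'$.
- (iii) $D:\mathbb R_+\to(0,1]$ is $C^1$ and decreasing, $D(0)=1$, and $H(z)=zD(z)$ is Lipschitz. There is $\bar z>0$ with $LD(\bar z)<1$ such that $H$ is increasing and strictly concave on $[0,\bar z]$.
- (iv) $0<\varepsilon\le\bar z-LH(\bar z)$.

The number $\varphi'(x)$ is the branching ratio at zero spread when activity is $x$. The function $H$ is the spread revenue per potential order. For $D(z)=e^{-\kappa z}$, condition (iii) holds with $\bar z=1/\kappa$ when $L<e$. For $D(z)=(1+\kappa z)^{-1}$ it holds for every $L$.

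An admissible spread is a nonnegative pair $\delta=(\delta^a,\delta^b)$ that is predictable for the natural filtration of $(N^a,N^b)$. It defines a law $\mathbb P^\delta$ through (1), and a càdlàg price through (2).

**Definition 2.1.** An admissible spread is an *equilibrium* if, $\mathbb P^\delta$-almost surely, $P_t-P_{t-}=\delta^a_t$ at every jump of $N^a$ and $P_t-P_{t-}=-\delta^b_t$ at every jump of $N^b$.

Every trade then takes place at the conditional expectation of the final price, so market makers earn zero expected profit on it.

### 2.2 The equation associated with the equilibrium

Write $K_s=K(\cdot-s)$. Following [18], we record the history of side $j$ in the function $\theta^j_t=\int_{[0,t]}K_s\,dN^j_s$. It belongs to
$$\Theta_t=\{K_{t_1}+\dots+K_{t_k}:\ k\ge0,\ t_1,\dots,t_k\le t\}.$$
We allow negative times in this definition. Elements of $\Theta_t$ are nonincreasing on $[t,\infty)$.

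Let $u(t,\theta)$ be $\varepsilon$ times the expected number of future orders on a side whose history is $\theta$. An order moves the price by
$$Z(t,\theta)=\varepsilon+u(t,\theta+K_t)-u(t,\theta).$$
If the spread equals $Z$, the martingale property leads to
$$u(t,\theta)=\int_t^T\Phi\big(\theta(s)\big)\,H\big(Z(s,\theta)\big)\,ds,\qquad t\le T,\ \theta\in\Theta_t.\tag{4}$$
This equation is invariant under a common translation of $t$, $\theta$ and $T$. We call $u$ continuous if it is continuous in $(t,t_1,\dots,t_k)$ for each $k$.

### 2.3 Existence and uniqueness

**Theorem 2.1.**

- (i) Equation (4) has a unique continuous solution with $0\le Z\le\bar z$. It satisfies $Z\ge\varepsilon$.
- (ii) The spread $\delta^j_t=Z(t,\theta^j_{t-})$ is an equilibrium. Under it $N^a$ and $N^b$ are independent with the same law, and $u(t,\theta^j_t)=\varepsilon\,\mathbb E[N^j_T-N^j_t\mid\mathcal F_t]$.
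- (iii) Every equilibrium coincides with this one $dt\otimes d\mathbb P$-almost everywhere.

The proof is in Section 5.2. From now on $\delta$ denotes this equilibrium and $\mathbb E$ the corresponding expectation.

## 3 How the order flow becomes critical

When $m>1$, the *critical spread* $z_c\in(0,\bar z)$ is defined by $mD(z_c)=1$. For exponential demand, $z_c=\kappa^{-1}\log m$.

### 3.1 The spread does not vanish with the impact

For $\varepsilon=0$, Equation (4) has the solution $u=0$. The next result shows that this solution is unstable when $m>1$.

**Proposition 3.1.** Assume $m>1$. The constants below depend on $K,\varphi,D$, but not on $\varepsilon,\mu,T$.

- (i) There are $\underline z>0$ and $C_*>0$ such that $Z(t,\theta)\ge\underline z$ for all $\theta\in\Theta_t$ whenever
$$t\le T_*:=T-C_*\log(2+1/\varepsilon).$$
- (ii) For each $\eta>0$ there is $R$ such that $|Z(t,\theta)-z_c|\le\eta$ whenever $\varepsilon\le1/R$, $t\le T_*-R$ and $\theta(t)\ge R$.

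By Theorem 2.1 (ii), $Z/\varepsilon$ is the expected number of orders caused by one order, itself included. Before $T_*$ this number is thus of order $1/\varepsilon$ after *every* history.

Two further constants describe the market at low activity.

**Proposition 3.2.** Assume $m>1$.

- (i) For fixed $\mu$ there is $\rho_\mu>0$ such that
$$\frac{u(t,0)-u(t+S,0)}{S}\to\rho_\mu$$
as $\varepsilon\to0$ and $S\to\infty$, uniformly in $t+S\le T_*$.
- (ii) There is $\zeta\in[\underline z,\bar z]$ such that $Z(t,\theta)\to\zeta$ as $\varepsilon$, $\mu$ and $\theta(t)$ tend to $0$ and $T_*-t\to\infty$.

Thus $\zeta$ is the impact of an isolated order. The two propositions are proved in Sections 5.3 and 5.4.

### 3.2 The branching ratio tends to one

A nonlinear process has no built-in branching ratio. We use the model-free measure of Hardiman and Bouchaud [10]:
$$n_{\varepsilon,T}=1-\sqrt{\mathbb E[N^a_T]\big/\operatorname{Var}(N^a_T)}.$$
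For a stable linear Hawkes process it converges to the branching ratio as $T\to\infty$.

**Theorem 3.1.** Fix $K$, $\Phi$ and $D$.

(i) If $m>1$, then
$$\frac{1-n_{\varepsilon,T}}{\varepsilon}\to\frac1{z_c},\qquad \frac{\mathbb E\int_0^T|\delta^a_t-z_c|\,dN^a_t}{\mathbb E[N^a_T]}\to0,\qquad\frac{\varepsilon\,\mathbb E[N^a_T]}{T}\to\rho_\mu .$$
Here $f_{\varepsilon,T}\to f$ means $\lim_{\varepsilon\to0}\limsup_{T\to\infty}|f_{\varepsilon,T}-f|=0$.

(ii) If $m<1$, then $\mathbb E[N^a_T]/T$ is bounded uniformly in $\varepsilon$ and $T$. If $L<1$, then $0\le n_{\varepsilon,T}\le L$.

So in the supercritical case, the distance to criticality is asymptotically the permanent impact of an order divided by the spread. When $\Phi$ is convex we have $L=m$, and the theorem covers every $m\ne1$. The proof is in Section 5.5.

### 3.3 Scaling limit of the equilibrium

Fix $K$, $\varphi$ and $D$ with $m>1$. We consider a sequence of parameters $(\varepsilon,\mu,T)$ and of time scales $\tau\to\infty$ in one of two regimes.

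- **(a) Finite mean.** Here $A=\int_0^\infty\bar K<\infty$ and $\mu$ is fixed. We set $\alpha=1$, $c=Az_c$ and $\rho=\rho_\mu$.
- **(b) Power law.** Here $\bar K(t)\sim At^{-\alpha}/\Gamma(1-\alpha)$ at infinity, with $A>0$ and $\alpha\in(0,1)$. We let $\mu\to0$ and take $\tau=\mu^{-1/(1-\alpha)}$. We set $c=A\varphi'(0)H(\zeta)$ and $\rho=H(\zeta)$.

In both regimes the impact is small and the horizon is long:
$$\varepsilon\tau^\alpha\to\varepsilon_*\in[0,\infty),\qquad \frac{T}{\tau+\log(1/\varepsilon)}\to\infty.\tag{5}$$
The value $\varepsilon_*=0$ is allowed, so $\varepsilon$ need not be matched to $\mu$. These two parameters play the roles of the small dissipation and the slow driving in self-organized criticality [23].

Define
$$X^{\tau,j}_t=\tau^{-2\alpha}N^j_{\tau t},\qquad Y^{\tau,j}_t=\tau^{-\alpha}\int_0^{\tau t}\delta^j_s\,(dN^j_s-\lambda^j_s\,ds),$$
both stopped at $T/\tau$. The rescaled price is $\tau^{-\alpha}P_{\tau t}=Y^{\tau,a}_t-Y^{\tau,b}_t$.

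**Theorem 3.2.** Assume $m>1$, regime (a) or (b), and (5).

(i) The sequence $(X^{\tau,j},Y^{\tau,j})_{j=a,b}$ is tight for the Skorokhod topology. Each limit point consists of two independent copies of a continuous pair $(X,Y)$, where $X$ is nondecreasing, $Y$ is a martingale with $\underline z^2dX\le d\langle Y\rangle\le\bar z^2dX$, and
$$X_t=\frac1{c\,\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\big(\rho s-\varepsilon_*X_s+Y_s\big)\,ds.\tag{6}$$

(ii) If $\alpha>1/2$, or if $\varphi$ is linear, then $\langle Y\rangle=z_c^2X$ and the whole sequence converges in law.

(iii) If $\alpha>1/2$, the limit price satisfies $d\widehat P_t=\sqrt{V_t}\,d\beta^1_t$, where for almost every $t$
$$V_t=\frac1{c\,\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\Big[(2\rho z_c^2-\varepsilon_*V_s)\,ds+z_c^2\sqrt{V_s}\,d\beta^2_s\Big].\tag{7}$$
Here $\beta^1$ and $\beta^2$ are Brownian motions, on a possibly enlarged space.

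Equation (7) is the Heston variance equation for $\alpha=1$, and the rough Heston one with Hurst parameter $\alpha-1/2$ otherwise. As in [19], the correlation of $\beta^1$ and $\beta^2$ is random: it is the relative imbalance between the activities of the two sides.

In regime (b), subtracting the two copies of (6) gives, for every limit point and almost every $t$,
$$\widehat P_t=\int_0^t\Big(\varepsilon_*+\frac{c\,(t-s)^{-\alpha}}{\Gamma(1-\alpha)}\Big)\,d(X^a-X^b)_s .$$
So the macroscopic price is linear in the order flow, with a power-law propagator, although the microscopic model is nonlinear. The theorem is proved in Section 5.6.

### 3.4 Scope of the results

The results explain the critical value of the branching ratio. The power-law shape of the kernel remains an input. For nonlinear $\varphi$ and $\alpha\le1/2$ we do not identify $\langle Y\rangle$, so we do not prove convergence of the whole sequence. We do not treat inventory aversion, cross excitation between the two sides, or exponential demand with $L\ge e$.

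## 4 Application to linear Hawkes processes

Let $\varphi(x)=mx$ and consider the Volterra equation
$$z(v)=\varepsilon+m\int_0^vK(r)\,H\big(z(v-r)\big)\,dr.$$
Its Picard iterates started from $\varepsilon$ take values in $[\varepsilon,\bar z]$ and are nondecreasing in $v$. The same is true of the solution. The function $\int_t^T\Phi(\theta(s))H(z(T-s))\,ds$ solves (4). Hence $Z(t,\theta)=z(T-t)$ does not depend on $\theta$. When $m>1$, Proposition 3.1 (ii) then gives $\zeta=z_c$ and $\rho_\mu=\mu z_c/m$.

As $v\to\infty$, $z(v)$ increases to the unique root in $(0,\bar z]$ of $z=\varepsilon+mH(z)$. Far from the horizon the flow is therefore an ordinary Hawkes process, and its branching ratio $n$ solves (3). For exponential demand this reads
$$(1-n)\log(m/n)=\kappa\varepsilon ,$$
so $n\to\min(m,1)$ as $\varepsilon\to0$. For $\kappa\varepsilon=10^{-3}$ we get the following values.

| $m$ (zero spread) | 0.5 | 0.9 | 1 | 1.2 | 1.5 | 2.5 |
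|---|---|---|---|---|---|---|
| $n$ (equilibrium) | 0.499 | 0.892 | 0.969 | 0.995 | 0.998 | 0.999 |

Above $m=1$, large changes in the excitation go into the spread and barely move the branching ratio. This is consistent with the stability over time reported in [9].

## 5 Proofs

### 5.1 The probability space

We work on the canonical space of counting processes without common jumps, and use the following standard facts, see [13]. Given predictable intensities bounded by a constant times one plus the number of past jumps, there is a unique law with these intensities. Under it the number of jumps is dominated by a Yule process, so it has moments of all orders on bounded intervals. Every martingale is an integral against the compensated counting processes. Two such laws with positive intensities are equivalent on bounded intervals.

All intensities below satisfy this bound. Compensated integrals of integrands with linear growth in the number of jumps are therefore true martingales. The letter $C$ denotes a constant that may change from line to line.

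### 5.2 Proof of Theorem 2.1

**Step 1: construction.** In Steps 1 and 2 we replace $H(z)$ by $H(\min(z_+,\bar z))$. This function is bounded, nondecreasing and $1$-Lipschitz.

Suppose $u$ is built for $t\in[T_1,T]$, starting with $T_1=T$. For $t\le T_1$ and $\theta\in\Theta_t$, set $u_0(t,\theta)=u(T_1,\theta)$ and
$$u_{i+1}(t,\theta)=u(T_1,\theta)+\int_t^{T_1}\Phi(\theta(s))\,H\big(\varepsilon+u_i(s,\theta+K_s)-u_i(s,\theta)\big)\,ds.$$
If $\theta$ contains $k$ orders, then $\Phi(\theta(s))\le C_0(k+1)$ with $C_0=\mu+LK(0)$. By induction on $i\ge1$,
$$|u_i-u_{i-1}|(t,\theta)\le H(\bar z)\binom{k+i}{i}\big(2C_0(T_1-t)\big)^i .$$
This is summable for $T_1-t\le1/(4C_0)$. Repeating the construction gives a continuous solution for all $t\le T$, with $0\le u\le C_0H(\bar z)(k+1)(T-t)$.

**Step 2: linearization.** Let $\theta\in\Theta_t$, and let $N$ be a counting path on $[t,T]$ with $N_t=0$. Put
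$$\vartheta_s=\int_{(t,s]}K_r\,dN_r,\qquad x_s=(\theta+\vartheta_{s-})(s),\qquad Z_s=Z(s,\theta+\vartheta_{s-}).$$
Using (4) between jumps, we get for $t\le S\le T$
$$u(t,\theta)-u(S,\theta+\vartheta_S)=\int_t^S\Phi(x_s)H(Z_s)\,ds-\int_t^S(Z_s-\varepsilon)\,dN_s.\tag{8}$$
Define the secant slope $q(z,z')=\frac{H(z')-H(z)}{z'-z}\in[0,1]$, with $q(z,z)=0$.

**Lemma 5.1.** Let $\theta,\theta'\in\Theta_t$, and define $x',Z'$ from $\theta'$ and the same path $N$. Let $\mathbb Q$ be the law under which $N$ has intensity $q(Z_s,Z'_s)\Phi(x_s)$. Then
$$u(t,\theta')-u(t,\theta)=\mathbb E^{\mathbb Q}\int_t^T\big[\varphi(x'_s)-\varphi(x_s)\big]H(Z'_s)\,ds.\tag{9}$$

*Proof.* Subtract the two identities (8) with $S=T$. Under $\mathbb Q$, the compensator of $\int(Z'-Z)\,dN$ is $\int\Phi(x)(H(Z')-H(Z))\,ds$. Take expectations. ∎

Since $x'_s-x_s=\theta'(s)-\theta(s)$, we obtain for $\theta\le\theta'$
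$$0\le u(t,\theta')-u(t,\theta)\le LH(\bar z)\int_t^\infty(\theta'-\theta)\le\bar z\int_t^\infty(\theta'-\theta).\tag{10}$$
Taking $\theta'=\theta+K_t$ gives $\varepsilon\le Z\le\varepsilon+LH(\bar z)\le\bar z$. So the truncation of $H$ is inactive. The proof of Lemma 5.1, applied to two solutions and the same $\theta$, shows that they coincide. This proves (i).

**Step 3: verification.** Under the proposed spread, each intensity is the same functional of its own past. Hence $N^a$ and $N^b$ are independent with the same law. For either side, (8) reads
$$\varepsilon N_t+u(t,\theta_t)=u(0,0)+\int_0^tZ_s\,(dN_s-\lambda_s\,ds).\tag{11}$$
This is a square integrable martingale with final value $\varepsilon N_T$ and jumps $Z_s$. The price is the difference of the two martingales, which proves (ii).

**Step 4: uniqueness.** Let $\tilde\delta$ be an equilibrium with price $\tilde P$. Write $\bar N=N^a+N^b$ and $\Phi^j_t=\Phi(\theta^j_{t-}(t))$. All the laws involved are equivalent to the zero spread law $\mathbb P^0$.

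The intensities are positive. So a predictable set that almost surely contains no jump of $N^j$ is $dt\otimes d\mathbb P^0$-negligible. Martingale representation and Definition 2.1 therefore give
$$d\tilde P_t=\tilde\delta^a_t\,dN^a_t-\tilde\delta^b_t\,dN^b_t-\big(\Phi^a_tH(\tilde\delta^a_t)-\Phi^b_tH(\tilde\delta^b_t)\big)\,dt .$$
By (2), $|\tilde P_t|\le C(1+\bar N_t)$. Hence $\tilde\delta^j_t\le C(1+\bar N_{t-})$ almost everywhere.

Let $\Delta=\tilde P-P$ and $d^j=\tilde\delta^j-\delta^j$, and let $h$ be one plus the Lipschitz constant of $H$ on $\mathbb R_+$. Under $\mathbb P^0$ the drift of $\Delta^2$ is at least
$$\sum_j\Phi^j\big((d^j)^2-2h|\Delta||d^j|\big)\ge-h^2(\Phi^a+\Phi^b)\Delta^2 .$$
So on any interval $[t_0,t_0+\eta]$, the process
$$\Delta_t^2\exp\Big(h^2\int_{t_0}^t(\Phi^a_s+\Phi^b_s)\,ds\Big)$$
is a local submartingale. For small $\eta$ it is bounded by $C\exp(\bar N_{t_0+\eta})$.

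A Yule process has an exponential moment of order one over a short time, and this time does not depend on its starting point. So for some $\eta>0$ independent of $t_0$ and $k$, our process is a true submartingale on each event $\{\bar N_{t_0}\le k\}$. It is nonnegative, so it vanishes on the interval if $\Delta_{t_0+\eta}=0$. Since $\Delta_T=0$, backward induction gives $\Delta=0$. Hence $\tilde\delta=\delta$ almost everywhere. ∎

### 5.3 Proof of Proposition 3.1

Since $\varphi'$ is positive, continuous and tends to $m>1$, we have $\ell:=\inf\varphi'>0$ and
$$\sup_{x\ge0}\Big|\frac{\varphi(x+y)-\varphi(x)}{y}-m\Big|\to0\quad\text{as }y\to\infty.\tag{12}$$
We prove (i) in three steps and (ii) in a fourth.

**Step 1: two coupled histories.** Fix $\theta,\vartheta\in\Theta_t$ and consider counting processes $N^1,N^2$ on $[t,T]$. We add the orders of $N^1$ to $\theta$ and those of $N^2$ to $\vartheta$, which gives $\theta_s$ and $\vartheta_s$. Put
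$$w_s=u(s,\theta_s+\vartheta_s)-u(s,\theta_s),\qquad Z_s=Z(s,\theta_{s-}),\qquad Z'_s=Z(s,\theta_{s-}+\vartheta_{s-}),$$
$$x_s=\theta_{s-}(s),\qquad g_s=\varphi\big(x_s+\vartheta_{s-}(s)\big)-\varphi(x_s).$$
A jump of $N^1$ changes $w$ by $Z'_s-Z_s$, and a jump of $N^2$ changes it by $Z'_s-\varepsilon$. We always give $N^1$ the intensity $q(Z_s,Z'_s)\Phi(x_s)$. Then, whatever the intensity of $N^2$,
$$dw_s=-g_sH(Z'_s)\,ds+(Z'_s-\varepsilon)\,dN^2_s+d(\text{martingale}).\tag{13}$$

**Step 2: a lower barrier.** We choose constants in the following order.

- By (12), take $m'\in(1,m)$ and $y_0>0$ such that $\varphi(x+y)-\varphi(x)\ge m'y$ for all $x\ge0$ and $y\ge y_0$.
- Take $\gamma>0$ such that $\hat K:=\int_0^\infty e^{-\gamma r}K(r)\,dr$ satisfies $m'\hat K>1$.
- Take $z_1\in(0,\bar z]$ such that $m'\hat KD(z_1)\ge1$.

Then $m'H(\hat Kz)\ge z$ for $0\le z\le z_1$. If $\varepsilon\ge z_1/2$, then $Z\ge z_1/2$ everywhere. So assume $\varepsilon<z_1/2$ and define
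$$\psi(s)=\min\big(\varepsilon e^{\gamma(T-s)},z_1\big),\qquad J(s,\vartheta)=\int_s^\infty e^{-\gamma(r-s)}\vartheta(r)\,dr,$$
$$v(s,\vartheta)=(\psi(s)-\varepsilon)\big(J(s,\vartheta)-y_0/\gamma\big)_+ .$$
Let $Z^v_s=\varepsilon+v(s,\vartheta_{s-}+K_s)-v(s,\vartheta_{s-})$, which lies in $[\varepsilon,z_1]$. We claim that for almost every $s$
$$-\partial_sv(s,\vartheta_{s-})\le g_sH(Z^v_s).\tag{14}$$

Where $J\le y_0/\gamma$, the left side vanishes almost everywhere. Where $J>y_0/\gamma$, put $y=\vartheta_{s-}(s)$. Monotonicity of $\vartheta_{s-}$ on $[s,\infty)$ gives $y\ge\gamma J>y_0$. Also $Z^v_s=\varepsilon+(\psi-\varepsilon)\hat K\ge\hat K\psi$. Since $\partial_sJ=\gamma J-y$,
$$-\partial_sv\le\gamma\psi J+\psi\,(y-\gamma J)=\psi y\le m'y\,H(\hat K\psi)\le g_sH(Z^v_s).$$
This proves (14).

Now give $N^2$ the intensity $q(Z'_s,Z^v_s)g_s$. By (13), the drift of $w_s-v(s,\vartheta_s)$ is $-g_sH(Z^v_s)-\partial_sv\le0$. This supermartingale vanishes at $T$. Hence
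$$u(t,\theta+\vartheta)-u(t,\theta)\ge v(t,\vartheta)\qquad\text{for all }t\le T,\ \theta,\vartheta\in\Theta_t.\tag{15}$$

**Step 3: from one order to many.** Let $t+1\le T-\gamma^{-1}\log(z_1/\varepsilon)$, so that $\psi(t+1)-\varepsilon\ge z_1/2$. Start Step 1 from $\vartheta=K_t$, and give $N^2$ the intensity $D(Z'_s)g_s$. By (13), $w$ has drift $-\varepsilon D(Z'_s)g_s$, so it is a supermartingale.

On $[t,t+1]$ this intensity is at least $D(\bar z)\ell K(1)$. So $N^2_{t+1}$ dominates a Poisson variable $\Pi$ with this mean. Each jump adds at least $j_0=\int_0^\infty e^{-\gamma r}K(1+r)\,dr>0$ to $J(t+1,\vartheta_{t+1})$. By (15),
$$Z(t,\theta)\ge w_t\ge\mathbb E[w_{t+1}]\ge\frac{z_1}2\,\mathbb E\big[(j_0\Pi-y_0/\gamma)_+\big]>0.$$
The last constant does not depend on $\varepsilon,\mu,T$ or $\theta$. This proves (i).

**Step 4: high activity.** Let $z^+(R)$ and $z^-(R)$ be the supremum and the infimum of $Z(t,\theta)$ over all $\mu>0$, $\varepsilon\le1/R$, $t\le T_*-R$ and $\theta(t)\ge R$. They are monotone in $R$, with limits $z^\pm\in[\underline z,\bar z]$.

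A completely monotone function is log-convex, so $K(0)K(s+r)\ge K(s)K(r)$ for $r,s\ge0$. Thus $\theta(t+r)\ge\theta(t)K(r)/K(0)$ for $\theta\in\Theta_t$.

Take $R'=R\max(2,K(0)/K(R))$, and suppose that the constraints hold with $R'$. Apply (9) with $\theta'=\theta+K_t$. For $s\in[t,t+R]$ we have $x_s\ge R$, and the state defining $Z'_s$ satisfies the constraints with $R$. Therefore
$$z^-(R')\ge\big(1-\bar K(R)\big)\,H(z^-(R))\inf_{x\ge R}\varphi'(x),$$
$$z^+(R')\le\frac1{R'}+H(z^+(R))\sup_{x\ge R}\varphi'(x)+\bar z\bar K(R).$$
Letting $R\to\infty$ gives $z^-\ge mH(z^-)$ and $z^+\le mH(z^+)$. Since $z^\pm>0$, this means $D(z^-)\le1/m\le D(z^+)$. So $z^+\le z_c\le z^-$, and both limits equal $z_c$. ∎

### 5.4 Proof of Proposition 3.2

We begin with three estimates.

First, $H(z)-q(z,z')z$ is the intercept of the secant through $z\neq z'$. By concavity it is at least the intercept of the tangent at $\min(z,z')$. Hence, also for $z=z'$,
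$$H(z)-q(z,z')z\ge h_0:=H(\underline z)-\underline zH'(\underline z)>0,\qquad z,z'\in[\underline z,\bar z].\tag{16}$$

Second, take $\theta=0$ in (8). Let $N$ have intensity $q(Z_s,Z'_s)\Phi(x_s)$ under $\mathbb Q$, where $Z'$ is any predictable process with values in $[\underline z,\bar z]$ up to a time $S\le T_*$. By (10), the left side of (8) is at most $u(t,0)-u(S,0)\le\mu\bar z(S-t)$. By (16), the expectation of the right side is at least $h_0\mathbb E^{\mathbb Q}\int_t^S\Phi(x_s)\,ds$. Since $q\le1$,
$$\mathbb E^{\mathbb Q}[N_S]\le\mu\bar z(S-t)/h_0.\tag{17}$$
This is the uniform stability of the linearized dynamics.

Third, let $\omega(B)=B^{-1}\int_0^B\bar K$, which tends to $0$ as $B\to\infty$. Since $\bar K$ is nonincreasing, every counting path satisfies
$$\frac1B\int_{S-B}^S\int_{r\le s}\bar K(s-r)\,dN_r\,ds\le\omega(B)\,N_S.\tag{18}$$

**Proof of (i).** Take two sets of data $(\varepsilon,T,t)$ and $(\varepsilon',T',t')$ with $\varepsilon,\varepsilon'\le\eta$. Primes now refer to the second set. By translation assume $t=t'=0$, and let $1\le S\le\min(T_*,T'_*)$.

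Put $f(s)=u(0,0)-u(s,0)$ and $w_s=u(s,\vartheta_s)-u(s,0)$. Write (8) for both sets, with $\theta=0$ and the same path. Subtract, and take expectations under the law $\mathbb Q$ with intensity $q(Z_s,Z'_s)\Phi(x_s)$. For $s\le S$ we get
$$|f(s)-f'(s)|\le\mathbb E^{\mathbb Q}[w_s+w'_s]+\eta\,\mathbb E^{\mathbb Q}[N_S].$$
Average over $s\in[S-\sqrt S,S]$, and use (10), (17) and (18). Since $f$ and $f'$ are $\mu\bar z$-Lipschitz,
$$\frac{|f(S)-f'(S)|}{S}\le C\mu\big(\omega(\sqrt S)+S^{-1/2}+\eta\big).$$

Any two intervals of lengths at least $S^2$ can be cut into blocks of length $S$ and a remainder. The same bound, with a larger $C$, therefore holds for the difference of their ratios. The Cauchy criterion gives the limit $\rho_\mu$. By (4), $\rho_\mu\ge\mu H(\underline z)>0$. ∎

**Proof of (ii).** Take two sets of data with $t<T_*$ and
$$\varepsilon+\mu+L\theta(t)+(T_*-t)^{-1}\le\eta\le1,$$
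and translate so that $t=t'=0$. For a counting path $N$ put
$$\vartheta_s=K_0+\int_{(0,s]}K_r\,dN_r,\qquad y_s=\vartheta_{s-}(s),$$
$$w_s=u(s,\theta+\vartheta_s)-u(s,\theta),\qquad Z_s=Z(s,\theta+\vartheta_{s-}).$$
Then $Z(0,\theta)=\varepsilon+w_0$.

Apply (8) to this path started from $\theta+K_0$, and to the empty path started from $\theta$. Both $\Phi(\theta(s)+y_s)-\varphi(y_s)$ and $\Phi(\theta(s))$ lie in $[0,\eta]$. So for $S\le1/\eta$
$$w_0-w_S=\int_0^S\varphi(y_s)H(Z_s)\,ds-\int_0^SZ_s\,dN_s+r_S,\tag{19}$$
where $-\bar z\eta S\le r_S\le\bar z\eta S+\eta N_S$.

Let $N$ have intensity $q(Z_s,Z'_s)\varphi(y_s)$ under $\mathbb Q$. We have $w_0\le\bar z$ and $w_S\ge0$, so (16) and (19) give $\mathbb E^{\mathbb Q}[N_S]\le2\bar z/h_0$. Subtracting the two versions of (19) then yields
$$|w_0-w'_0|\le\mathbb E^{\mathbb Q}[w_S+w'_S]+C\eta(S+1).$$
By (10), $w_S$ and $w'_S$ are at most $\bar z\big(\bar K(S)+\int_0^S\bar K(S-r)\,dN_r\big)$. Average over $S\in[0,\eta^{-1/2}]$ and use (18):
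$$|w_0-w'_0|\le C\big(\omega(\eta^{-1/2})+\sqrt\eta\big).$$
The Cauchy criterion gives the limit $\zeta$. ∎

### 5.5 Proof of Theorem 3.1

We drop the superscript $a$. By (11),
$$\varepsilon\,\mathbb E[N_T]=u(0,0),\qquad\varepsilon^2\operatorname{Var}(N_T)=\mathbb E\int_0^TZ_s^2\,dN_s.\tag{20}$$

**Proof of (i).** We have $0\le u(T_*,0)\le\mu\bar z(T-T_*)$, and $T-T_*$ does not depend on $T$. So the third limit follows from (20) and Proposition 3.2 (i).

Next we show that orders close to the horizon are negligible. By Theorem 2.1 (ii) and (10),
$$\varepsilon\,\mathbb E[N_T-N_t]=\mathbb E[u(t,\theta_t)]\le\mu\bar z(T-t)+\bar z\,\mathbb E\int_0^t\bar K(t-r)\,dN_r .$$
Average over $t\in[T-2B,T-B]$ and use (18):
$$\varepsilon\,\mathbb E[N_T-N_{T-B}]\le2\mu\bar zB+\bar z\,\omega(B)\,\mathbb E[N_T].$$
For fixed $\varepsilon$, the quantity $\limsup_T\mathbb E[N_T-N_{T-B}]/\mathbb E[N_T]$ is therefore at most $\bar z\omega(B)/\varepsilon$. It is also nondecreasing in $B$. Hence it is zero for every $B$.

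Fix $\eta>0$, take $R$ from Proposition 3.1 (ii), and let $\varepsilon\le1/R$. The expected number of orders that arrive while $\theta_{s-}(s)<R$ is at most $\Phi(R)T$. So
$$\mathbb E\int_0^T|Z_s-z_c|\,dN_s\le\eta\,\mathbb E[N_T]+\bar z\,\Phi(R)T+\bar z\,\mathbb E[N_T-N_{T_*-R}].$$
Divide by $\mathbb E[N_T]$, which is at least $\mu H(\underline z)T_*/\varepsilon$. Letting $T\to\infty$, then $\varepsilon\to0$, then $\eta\to0$ gives the second limit. Since $Z$ is bounded, (20) now gives $\varepsilon^2\operatorname{Var}(N_T)/\mathbb E[N_T]\to z_c^2$, which is the first limit.

**Proof of (ii).** If $m<m'<1$, then $\Phi(x)\le C+m'x$. Hence $\mathbb E[N_T]\le CT+m'\mathbb E[N_T]$, which gives the first claim. If $L<1$, then (9) gives $\sup Z\le\varepsilon+L\sup Z$. So $\varepsilon\le Z\le\varepsilon/(1-L)$, and (20) gives $0\le n_{\varepsilon,T}\le L$. ∎

### 5.6 Proof of Theorem 3.2

We first show that $W(t,\theta)=u(t,\theta)-u(t,0)$ is almost linear in $\theta$. The slope depends on whether the mass of $\theta$ lies where $\theta$ is large or where it is small.

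**Lemma 5.2.** Assume $m>1$. For each $\eta>0$ there is $R$ such that, for $t\le T_*$ and $\theta\in\Theta_t$,
$$\Big|W(t,\theta)-p\int_t^\infty\theta\Big|\le\eta\int_t^\infty\theta+\bar z\int_t^\infty\theta(s)\,\mathbf 1_{\{s\in E\text{ or }s>T_*-R\}}\,ds$$
in each of the following cases:

- (a) $\varepsilon\le1/R$, with $p=z_c$ and $E=\{s:\theta(s)<R\}$;
- (b) $\varepsilon+\mu\le R^{-2}$, with $p=\varphi'(0)H(\zeta)$ and $E=\{s:\theta(s)>1/R\}$.

*Proof.* Let $\theta\ne0$ and apply Lemma 5.1 to the pair $(0,\theta)$. Then $W(t,\theta)=\int_t^T\theta(s)\,\mathbb E^{\mathbb Q}[\pi_s]\,ds$, where $x_s=\vartheta_{s-}(s)$ and
$$\pi_s=\frac{\varphi(x_s+\theta(s))-\varphi(x_s)}{\theta(s)}\,H\big(Z(s,\theta+\vartheta_{s-})\big)\in[0,\bar z].$$
Let $s\notin E$ with $s\le T_*-R$, and let $R$ be large.

In case (a), (12) and Proposition 3.1 (ii) show that $\pi_s$ is within $\eta$ of $mH(z_c)=z_c$.

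In case (b), Proposition 3.2 (ii) shows that $\pi_s$ is within $\eta/2$ of $p$ on the event $\{x_s\le1/R\}$. By (17), for $S\le T_*$,
$$\int_t^S\mathbb Q(x_s>1/R)\,ds\le R\,\mathbb E^{\mathbb Q}[N_S]\le C(S-t)/R.$$
The superlevel sets of $\theta$ in $[t,T_*]$ are intervals starting at $t$. Integrating over the levels gives
$$\int_t^{T_*}\theta(s)\,\mathbb Q(x_s>1/R)\,ds\le\frac CR\int_t^\infty\theta .$$
The claim follows for large $R$. ∎

The two sides are independent, so we treat one of them and drop its superscript. Fix $t_1>0$, and put $k_\tau(t)=\tau^\alpha\bar K(\tau t)$. In both regimes $k_\tau(t)\le Ct^{-\alpha}$ and
$$G_\tau(t):=\int_0^tk_\tau\ \to\ G(t):=\frac{A\,t^{1-\alpha}}{\Gamma(2-\alpha)},\qquad t>0 .$$
By (5), $T_*/\tau\to\infty$. Define
$$W^\tau_t=\tau^{-\alpha}W(\tau t,\theta_{\tau t})\ge0,\qquad \bar W^\tau_t=\tau^{-\alpha}\int_{\tau t}^\infty\theta_{\tau t}=\int_0^tk_\tau(t-s)\,dX^\tau_s .$$
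Identity (11) becomes
$$W^\tau_t+\varepsilon\tau^\alpha X^\tau_t=\rho^\tau(t)+Y^\tau_t,\qquad\rho^\tau(t)=\tau^{-\alpha}\mu\int_0^{\tau t}H(Z(s,0))\,ds.\tag{21}$$
By Proposition 3.2, $\rho^\tau(t)\to\rho t$ in both regimes. The convergence is locally uniform because the functions are monotone.

**Step 1: tightness.** By (9), $W(t,\theta)\ge\ell H(\underline z)\int_t^{T_*}\theta$. So for $t\le t_1$
$$W^\tau_t\ge\ell H(\underline z)\int_0^t\big[k_\tau(t-s)-k_\tau(T_*/\tau-s)\big]\,dX^\tau_s .$$
The integrand is nonnegative, and its second term tends to $0$ uniformly in $s\le t_1$. Integrate over $t\in[r,r+2h]$, keeping only $s\in(r,r+h]$ and $t\in[s,s+h]$. For each $h>0$ and all large $\tau$ we get
$$X^\tau_{r+h}-X^\tau_r\le Ch^{\alpha-1}\int_r^{r+2h}W^\tau_t\,dt,\qquad0\le r\le t_1-2h,\tag{22}$$
with $C$ independent of $h$, $r$ and $\tau$.

By (21), $\mathbb E[W^\tau_t]\le\rho^\tau(t)$. Since $t_1$ is arbitrary, (22) shows that $\mathbb E[X^\tau_t]$ is bounded in $\tau$ for each $t$.

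We have $[Y^\tau]_t=\int_0^tZ_{\tau s}^2\,dX^\tau_s\le\bar z^2X^\tau_t$. By Doob's inequality and (21), $\sup_{t\le t_1}W^\tau_t$ is bounded in $L^2$. Now (22) bounds the increments of $X^\tau$ by $Ch^\alpha\sup_{t\le t_1}W^\tau_t$. So $X^\tau$ and $[Y^\tau]$ are $C$-tight, and they are bounded in $L^2$ at each time.

The martingale $[Y^\tau]-\langle Y^\tau\rangle$ has second moment $O(\tau^{-2\alpha})$, so $\langle Y^\tau\rangle$ is $C$-tight as well. Square integrable martingales that start at $0$ and have $C$-tight brackets are tight [14, Theorem VI.4.13]. The jumps of $Y^\tau$ are at most $\bar z\tau^{-\alpha}$, so $Y^\tau$ is $C$-tight.

**Step 2: the bracket.** By the Burkholder–Davis–Gundy inequality, $Y^\tau_t$ is bounded in $L^4$. So the martingale property of $Y^\tau$ and of $(Y^\tau)^2-[Y^\tau]$ passes to any limit point of $(X^\tau,Y^\tau,[Y^\tau])$. Thus $Y$ is a martingale and $\langle Y\rangle$ is the limit of $[Y^\tau]$. The bounds on $d\langle Y\rangle$ follow from Proposition 3.1 (i).

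Suppose $\alpha>1/2$. Orders that arrive while $\theta_{s-}(s)<R$ contribute at most $\Phi(R)t_1\tau^{1-2\alpha}$ to $\mathbb E[X^\tau_{t_1}]$, and this tends to $0$. Proposition 3.1 (ii) then gives $\langle Y\rangle=z_c^2X$.

If $\varphi$ is linear, $Z$ does not depend on $\theta$ by Section 4. Proposition 3.1 (ii) then applies to every order and gives the same identity.

**Step 3: linearization.** We show that
$$\int_0^{t_1}\Big|W^\tau_t-\frac cA\bar W^\tau_t\Big|\,dt\to0\quad\text{in probability}.\tag{23}$$
Use the case of Lemma 5.2 that matches the regime, so that $p=c/A$. After rescaling and integrating in $t$, the first error term is at most $\eta\,G_\tau(t_1)X^\tau_{t_1}$. The times $s>T_*-R$ contribute at most
$$\bar z\,t_1\,k_\tau\big((T_*-R)/\tau-t_1\big)X^\tau_{t_1},$$
which tends to $0$. It remains to treat the set $E$.

In regime (a), split the integral over $E$ at $s=\tau t+\sqrt\tau$. Its contribution is at most
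$$\bar z\Big(Rt_1\tau^{-1/2}+X^\tau_{t_1}\int_{\sqrt\tau}^\infty\bar K\Big),$$
which tends to $0$ in probability.

In regime (b), monotonicity gives $K(v)\le2\bar K(v/2)/v\le Cv^{-1-\alpha}$. So for $t\le t_1$ and $s\ge\tau(t+h)$,
$$\theta_{\tau t}(s)\le Ch^{-1-\alpha}\tau^{\alpha-1}X^\tau_{t_1}.$$
With probability tending to one, no such $s$ lies in $E$. The contribution of $E$ is then at most
$$\bar z\int_0^{t_1}\int_0^t\big[k_\tau(t-r)-k_\tau(t-r+h)\big]\,dX^\tau_r\,dt\le\bar z\,G_\tau(h)\,X^\tau_{t_1}.$$
Since $\alpha<1$, $G(h)\to0$ as $h\to0$. Letting $\tau\to\infty$, then $h\to0$, then $\eta\to0$ proves (23).

**Step 4: the limit equation.** Integrate (21) and use (23). For each $t$,
$$\frac cA\int_0^tk_\tau(v)X^\tau_{t-v}\,dv-\int_0^t\big(\rho s-\varepsilon_*X^\tau_s+Y^\tau_s\big)\,ds\to0$$
in probability. On $[0,t]$, the measure $A^{-1}k_\tau(v)\,dv$ converges weakly to $v^{-\alpha}dv/\Gamma(1-\alpha)$ if $\alpha<1$, and to the unit mass at $0$ if $\alpha=1$.

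Let $I^\nu$ denote fractional integration of order $\nu$. Every limit point is continuous, so it satisfies
$$c\,I^{1-\alpha}X=I^1F,\qquad F_s=\rho s-\varepsilon_*X_s+Y_s .$$
Applying $I^\alpha$ and differentiating gives (6). This proves (i).

**Step 5: identification.** We use the following result of Abi Jaber [1, Theorems 2.2 and 2.5, Example 2.4 and Remark 2.6]. Let $k$ be locally integrable and completely monotone on $(0,\infty)$, let $G_0$ be continuous and nondecreasing, and let $c_1\in\mathbb R$ and $c_2\ge0$. Then uniqueness in law holds for continuous, nonnegative, nondecreasing solutions of
$$X=G_0+k*(c_1X+Y),$$
where $Y$ is a continuous local martingale with $\langle Y\rangle=c_2X$.

When $\langle Y\rangle=z_c^2X$, Equation (6) has this form. It also determines $Y$ from $X$. So all limit points have the same law, which proves (ii).

Finally let $\alpha>1/2$. The kernel in (6) is then locally square integrable. By [1, Lemma 2.1], $X^j=\int_0^\cdot V^j_s\,ds$, where $V^j$ solves the differentiated form of (6). Put $V=z_c^2(V^a+V^b)$. By independence, the martingales $\widehat P=Y^a-Y^b$ and $Y^a+Y^b$ both have bracket $\int_0^\cdot V_s\,ds$. Writing them as $\int\sqrt V\,d\beta^1$ and $\int\sqrt V\,d\beta^2$ gives (iii). ∎

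## References

[1] E. Abi Jaber. Weak existence and uniqueness for affine stochastic Volterra equations with $L^1$-kernels. *Bernoulli*, 27(3), 2021. Numbering as in arXiv:1912.07445.

[2] E. Bacry, T. Jaisson and J.-F. Muzy. Estimation of slowly decreasing Hawkes kernels: application to high-frequency order book dynamics. *Quantitative Finance*, 16(8), 2016.

[3] J.-P. Bouchaud. The self-organized criticality paradigm in economics & finance. arXiv:2407.10284, 2024.

[4] O. El Euch, M. Fukasawa and M. Rosenbaum. The microstructural foundations of leverage effect and rough volatility. *Finance and Stochastics*, 22(2), 2018.

[5] N. El Karoui, S. Peng and M.-C. Quenez. Backward stochastic differential equations in finance. *Mathematical Finance*, 7(1), 1997.

[6] V. Filimonov and D. Sornette. Apparent criticality and calibration issues in the Hawkes self-excited point process model: application to high-frequency financial data. arXiv:1308.6756, 2013.

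[7] A. Fosset, J.-P. Bouchaud and M. Benzaquen. Endogenous liquidity crises. arXiv:1912.00359, 2019.

[8] L. R. Glosten and P. R. Milgrom. Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. *Journal of Financial Economics*, 14(1), 1985.

[9] S. J. Hardiman, N. Bercot and J.-P. Bouchaud. Critical reflexivity in financial markets: a Hawkes process analysis. *European Physical Journal B*, 86, 2013.

[10] S. J. Hardiman and J.-P. Bouchaud. Branching-ratio approximation for the self-exciting Hawkes process. *Physical Review E*, 90:062807, 2014.

[11] U. Horst, W. Xu and R. Zhang. Convergence of heavy-tailed Hawkes processes and the microstructure of rough volatility. arXiv:2312.08784, 2023.

[12] G. Huberman and W. Stanzl. Price manipulation and quasi-arbitrage. *Econometrica*, 72(4), 2004.

[13] J. Jacod. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31(3), 1975.

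[14] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[15] T. Jaisson. Market impact as anticipation of the order flow imbalance. *Quantitative Finance*, 15(7), 2015.

[16] T. Jaisson and M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. *Annals of Applied Probability*, 25(2), 2015.

[17] T. Jaisson and M. Rosenbaum. Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. *Annals of Applied Probability*, 26(5), 2016.

[18] P. Jusselin. Optimal market making with persistent order flow. arXiv:2003.05958, 2020.

[19] P. Jusselin and M. Rosenbaum. No-arbitrage implies power-law market impact and rough volatility. *Mathematical Finance*, 30(4), 2020.

[20] A. Madhavan, M. Richardson and M. Roomans. Why do security prices change? A transaction-level analysis of NYSE stocks. *Review of Financial Studies*, 10(4), 1997.

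[21] J. Muhle-Karbe, Y. Ouazzani Chahdi, M. Rosenbaum and G. Szymanski. A unified theory of order flow, market impact, and volatility. arXiv:2601.23172, 2026.

[22] S. N. Ramachandran. Algorithmic market making can lead to rough volatility through the order book. arXiv:2611.24028, 2026.

[23] A. Vespignani and S. Zapperi. How self-organized criticality works: a unified mean-field picture. *Physical Review E*, 57, 1998.

[24] M. Wyart, J.-P. Bouchaud, J. Kockelkoren, M. Potters and M. Vettorazzo. Relation between bid–ask spread, impact and volatility in order-driven markets. *Quantitative Finance*, 8(1), 2008.
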